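\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\osc}{\mathrm{osc}}

\begin{document}

\title{Learning to Bid against Bounded-variation Oracles\\ in Adversarial First-price Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A bidder in repeated first-price auctions has to learn how to turn values into bids. For adversarial values and competing bids, Han, Zhou, Flores, Ordentlich and Weissman obtained regret $O(\sqrt T\log T)$ against $1$-Lipschitz strategies, using $O(\sqrt T)$ time per auction. They also showed that the regret against monotone strategies is linear. How steep may the competing strategies become before learning gets harder? We consider all strategies with total variation at most $1$ and slope at most $L$; the original oracle is the case $L=1$. We prove that the minimax regret is $O(\sqrt T\log^{3/4}T+\sqrt{T\log(LT)\log\log(LT)})$. A lower bound shows that it is exactly $\Theta(\sqrt T\log^{3/4}T)$ throughout the range $T\le L\le\exp(\log^{3/2}T/\log\log T)$, and determines it within a factor $O(\sqrt{\log\log L})$ for all larger $L$. In particular, regret $O(\sqrt T\log^{3/4}T)$ is achievable against \emph{all} monotone strategies when values have $O(\log T)$ bits. The main step extends the Leighton--Shor bound for up-right matching to points whose first coordinates are chosen adaptively. We also give an explicit policy with regret $O(\sqrt T\log(LT))$ and $O(\log T\log(LT))$ time per auction. For the original oracle it lowers the total running time from $O(T^{3/2})$ to $O(T\log T)$.
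\end{abstract}

\tableofcontents

\section{Introduction}

Much of online display advertising is sold by first-price auctions. The winner pays her own bid, so she profits only by bidding below her value. The right discount depends on her competitors, who adjust their own bids over time. This makes it natural to treat bidding as an online learning problem with no distributional assumptions, and to compare the bidder with an oracle who picks the best map from values to bids in hindsight.

Han, Zhou, Flores, Ordentlich and Weissman \cite{HZFOW} studied this model with full information. Their main theorem gives regret $O(\sqrt T\log T)$ over $T$ auctions against an oracle restricted to $1$-Lipschitz maps, and they attain this bound in total time $O(T^{3/2})$. The restriction excludes very ordinary strategies. If the competing bids cluster at a few prices, the best response jumps from one price to the next as the value grows. Such a response is monotone, but it is far from $1$-Lipschitz. On the other hand, \cite[Theorem 6]{HZFOW} shows that the regret against all monotone maps is $\Omega(T)$.

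The adversary in that lower bound uses values at distance about $2^{-T}$ from each other, so the oracle needs exponentially large slopes. This leaves two questions. What is the minimax regret for the slopes in between? And does a bidder with $\widetilde O(\sqrt T)$ regret have to spend $\sqrt T$ time on each auction?

\subsection{Our Contributions}
We work with the class $\calF_L$ of strategies with total variation at most $1$ and slope at most $L$. It contains every $1$-Lipschitz strategy and every monotone $L$-Lipschitz strategy.

First, we strengthen the main theorem of \cite{HZFOW} in both the oracle and the rate. The regret against $\calF_L$ is $O(\sqrt T\log^{3/4}T)$ for every $L\le\exp(\log^{3/2}T/\log\log T)$, and beyond this range it grows at most like $\sqrt{T\log L\log\log L}$ (cf. Theorem \ref{thm:main}). Thus the cost of steep slopes is \emph{added} to the cost of chaining. For comparison, inserting the sup-norm entropy of $\calF_L$ into the chaining bound of \cite{HZFOW} multiplies the two costs, which gives order $\sqrt T\log^{3/2}T$ already at $L=T$. Our proof rests on an adaptive version of the Leighton--Shor theorem (cf. Theorem \ref{thm:LS}).

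Second, we prove a lower bound for $L\ge T$ (cf. Theorem \ref{thm:lower}). It matches the upper bound up to an absolute constant in the range above, and up to a factor $O(\sqrt{\log\log L})$ beyond it. As a consequence, the impossibility result for monotone oracles becomes a quantitative statement about the precision of the values (cf. Corollary \ref{cor:mono}).

Third, we give an explicit policy, Fast Exponential Weighting (FEW). For any $L$ polynomial in $T$ it has regret $O(\sqrt T\log T)$ against $\calF_L$ and takes $O(\log^2T)$ time per auction. For $L=1$ it takes $O(\log T)$ time per auction, with the same regret and space bounds as \cite{HZFOW} (cf. Theorem \ref{thm:FEW}).

\subsection{Related Prior Work}
The exponent $3/4$ comes from the theory of random matchings. For $T$ uniform points in the unit square, the largest discrepancy of a monotone set has order $\sqrt T\log^{3/4}T$. The lower bound is due to Shor \cite{Shor}, and the upper bound to Leighton and Shor \cite{LS} and to Rhee and Talagrand \cite{RT}; see also \cite{CS}. From this literature we take the idea of approximating a curve by polygons and using the orthogonality of successive corrections. A recent treatment in this style is \cite{OPW}. These works assume independent points or a fixed noise field. In our problem the horizontal position of each point may depend on all earlier points, and handling this dependence is the main task of the paper.

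Bounding regret by a martingale supremum through the minimax theorem is standard \cite{AABR,RST}. General bounds on such suprema in terms of sequential dimensions and majorizing measures appear in \cite{ABDMNY,BDR}. Our argument also uses a feature specific to the problem: fluctuations in disjoint ranges of bids are nearly independent. Other ingredients that we borrow are the control of adaptivity by description length \cite{DFHPRR}, the adaptive partitions of Birman and Solomjak \cite{BS}, the halving algorithm \cite{Lit}, and the blockwise binary search of \cite{BPS}.

The FEW policy builds on algorithmic chaining \cite{CGGG}, and more directly on the SEW policy of \cite{HZFOW}, from which it takes the overlapping bid intervals and the dummy expert. It adds intervals of adaptive size and a randomized reward that leaves almost all weights unchanged. Estimating a payoff with a uniform random threshold is a known device for limited feedback \cite{AFF}; we use it to save computation.

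\subsection{Notation}
We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The total variation of a function or sequence is $\TV(\cdot)$, and $\osc(f;I)=\sup_If-\inf_If$. A norm without subscript is the $L^2$ norm for Lebesgue measure. The symbols $C$, $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ involve only absolute constants, and $C$ may change between occurrences. A \emph{description} is a string $\omega$ from a prefix-free set of binary strings, and $|\omega|$ is its length.

\subsection{Organization}
Section \ref{sec:formulation} states the model and the results. Section \ref{sec:chaining} proves the upper bound from a sequence of lemmas, and Section \ref{sec:FEW} describes the FEW policy. Section \ref{sec:discussion} treats monotone oracles and lists the remaining gaps. The appendices contain the auxiliary lemmas and all deferred proofs.

\section{Problem Formulation}\label{sec:formulation}

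The model is that of \cite{HZFOW}. An adversary fixes values $v_t\in[0,1]$ and highest competing bids $m_t\in[0,1]$ for $t\in[T]$. In round $t$ the bidder sees $v_t$, submits a possibly random bid $b_t\in[0,1]$, and then sees $m_t$. Her reward is $r(b_t;v_t,m_t)$, where
\[
r(b;v,m)=(v-b)\one(b\ge m).
\]
The regret of a policy $\pi$ against a class $\calF$ of strategies is
\[
R_T(\pi;\calF)=\sup_{f\in\calF}\sum_{t=1}^T\big(r(f(v_t);v_t,m_t)-r(b_t;v_t,m_t)\big).
\]
For $L\ge1$ let
\[
\calF_L=\{f:[0,1]\to[0,1]\ :\ \TV(f)\le1,\ f\text{ is }L\text{-Lipschitz}\},
\]
and let $R_T^\star(L)=\inf_\pi\sup_{(v_t,m_t)}\bE[R_T(\pi;\calF_L)]$. Every $1$-Lipschitz function on $[0,1]$ has variation at most $1$, so $\calF_1$ is exactly the oracle of \cite{HZFOW}. We assume $T\ge16$ throughout.

It is convenient to use $r^+(b;v,m)=(v-b)_+\one(b\ge m)$ for $b\ge0$. We have $r\le r^+$, and the bidder earns $r^+(b;v,m)$ by submitting $\min\{b,v\}$. Upper bounds may therefore be proved for $r^+$. Note that
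\begin{equation}\label{eq:onesided}
b\mapsto r^+(b;v,m)+b\quad\text{is nondecreasing.}
\end{equation}

\subsection{Main Results}
Our main theorem is the following upper bound.

\begin{theorem}\label{thm:main}
For every $L\ge1$ there is a randomized policy $\pi$ such that, for all sequences $(v_t,m_t)_{t\in[T]}$,
\[
\bE[R_T(\pi;\calF_L)]\le C\sqrt T\left(\log^{3/4}T+\sqrt{\log(LT)\log\log(LT)}\right).
\]
\end{theorem}

The first term dominates as long as $\log L\le\log^{3/2}T/\log\log T$. The next result shows that both terms are needed, except possibly for the iterated logarithm.

\begin{theorem}\label{thm:lower}
For all sufficiently large $T$ and all $L\ge T$,
\[
R_T^\star(L)=\Omega\left(\min\left\{T,\ \sqrt T\big(\log^{3/4}T+\sqrt{\log L}\big)\right\}\right).
\]
This holds even if the values are multiples of $1/\lfloor L\rfloor$ and the oracle uses only nondecreasing strategies.
\end{theorem}

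Together, the two theorems give
\[
R_T^\star(L)=\Theta(\sqrt T\log^{3/4}T)\qquad\text{for } T\le L\le\exp\big(\log^{3/2}T/\log\log T\big).
\]
The policy in Theorem \ref{thm:main} is the solution of a large finite game, and we make no claim about its running time. With a full logarithm in the regret, the computation can be made very cheap. As in \cite{HZFOW}, operations on real numbers have unit cost.

\begin{theorem}\label{thm:FEW}
For every $L\ge1$ and all sequences $(v_t,m_t)_{t\in[T]}$, the {\rm FEW} policy satisfies
\[
\bE[R_T(\pi^{\rm FEW};\calF_L)]\le\big(64\lceil\log_2(L\sqrt T)\rceil+4\big)\sqrt T .
\]
It takes $O(\log T\log(LT))$ time per round. For $L=1$ it takes $O(\log T)$ time per round, after an initialization using $O(T)$ time and space.
\end{theorem}

The running time $O(T^{3/2})$ in \cite[Theorem 2]{HZFOW} is attributed there to the need to evaluate $\sqrt T$ quantized bids in each auction. Theorem \ref{thm:FEW} shows that these evaluations can be avoided.

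\subsection{Additional Related Work}
Aggarwal, Fikioris and Zhao \cite{AFZ} obtain $\widetilde O(\sqrt T)$ regret against Lipschitz strategies under budget and return-on-investment constraints. Kumar, Schneider and Sivan \cite{KSS} and Cai, Luo, Wei and Zheng \cite{CLWZ} compete with arbitrary strategies, the latter with regret $O(\sqrt{T\log T})$. In those two papers the values are i.i.d.\ and the competing bid cannot depend on the current value, so the bounds do not apply to our model. Di Gregorio, D\"utting, Fusco and Schwiegelshohn \cite{DDFS25,DDFS26} chain over monotone regions to obtain $\widetilde O(\sqrt T)$ regret in bilateral trade, against stochastic and smooth adversaries. For the fully adversarial auction model, we know of no published improvement on the regret or the running time of \cite{HZFOW}.

\section{Chaining over Adaptively Placed Points}\label{sec:chaining}
This section proves Theorem \ref{thm:main}. Section \ref{subsec:disc} reduces the regret to the discrepancy of a planar point set. Section \ref{subsec:suspect} shows that an adversary can bias only a few ranges of bids at a time. Section \ref{subsec:split} uses this fact to split the discrepancy into two parts, each with its own chain.

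\subsection{From Regret to Discrepancy}\label{subsec:disc}
\begin{definition}[Adaptive Sample]
An adaptive sample consists of a filtration $(\calG_t)$ and pairs $(w_t,U_t)\in[N]\times[0,1]$, $t\in[T]$. Here $w_t$ is $\calG_{t-1}$-measurable, while $U_t$ is $\calG_t$-measurable, uniform, and independent of $\calG_{t-1}$. With $\xi_t(b)=\one(U_t\le b)-b$, let $\calD(T,N)$ be the supremum over adaptive samples of
\[
\bE\ \sup\Big\{\sum_{t=1}^T\xi_t(f(w_t))\ :\ f:[N]\to[0,1],\ \TV(f)\le1\Big\}.
\]
\end{definition}

A minimax argument and a coupling based on \eqref{eq:onesided} remove the auction from the problem.

\begin{lemma}\label{lem:reduction}
$R_T^\star(L)\le4+\calD(T,\lceil LT\rceil)$.
\end{lemma}

Theorem \ref{thm:main} is therefore a consequence of the following result.

\begin{theorem}[Adaptive Leighton--Shor Bound]\label{thm:LS}
For all $N\ge1$,
\[
\calD(T,N)\le C\sqrt T\left(\log^{3/4}T+\sqrt{\log(NT)\log\log(NT)}\right).
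\]
\end{theorem}

For fixed $w_t$, the classical proof replaces each $w_t$ by its rank and uses the fact that the graph of $f$ is nearly straight at most scales. In an adaptive sample the ranks depend on the variables $U_t$. Later insertions can make a curve look straight after it has collected a large discrepancy. Some dependence on $N$ is unavoidable, by Theorem \ref{thm:lower} and Lemma \ref{lem:reduction}.

We begin with some normalizations. Appending rounds does not decrease the expected supremum, so we take $T$ to be a power of two. Replacing $w_t$ by $(w_t-1)T+t$ and enlarging $N$ only enlarges the class of functions. Hence we may assume that the $w_t$ are distinct and that $N=2^D\ge T$, and we must prove the bound $O(\sqrt T\log^{3/4}T+\sqrt{TD\log D})$. The supremum never exceeds $T$, so we also assume $D\le T$. For the same reason we may discard events of probability $O(1/T)$. Below, \emph{with high probability} means outside such an event, which does not depend on $f$. Set
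\begin{gather*}
K=\big\lfloor\log_2\sqrt{T/D}\big\rfloor,\qquad k=\lceil2\log_2D\rceil,\qquad\delta_a=2^{-ak},\\
A=\max\{0,\lfloor K/k\rfloor-4\},\qquad K'=\min\{K,(A+2)k\}.
\end{gather*}
Then $A\le K\le D$, $2^k\ge D^2$ and $K-K'<3k$.

Write $\xi(b)$ for the function $u\mapsto\one(u\le b)-b$. Let $\xi^\ell(b)$ be obtained by averaging it over the dyadic intervals of length $2^{-\ell}$, and put $\xi^\infty=\xi$. A subscript $t$ means evaluation at $u=U_t$. These functions have mean zero, and
\begin{equation}\label{eq:basic}
\begin{aligned}
\|\xi^\ell(b)-\xi^\ell(b')\|^2&\le\min\{|b-b'|,\,2^\ell|b-b'|^2\},\\
\|\xi^\ell(b)-\xi^\ell(b')\|_\infty&\le\min\{1,\,2^\ell|b-b'|\}.
\end{aligned}
\end{equation}
For $\ell\le\ell'\le\infty$, the difference $\xi^{\ell'}(b)-\xi^\ell(b)$ is bounded by $1$ and vanishes outside the dyadic interval of length $2^{-\ell}$ containing $b$. It is zero if $b\in2^{-\ell}\bZ$.

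We have $\xi_t(b)\le\xi^K_t(\min\{1,b+2^{-K}\})+2^{-K}$. This shift does not increase total variation, and $T2^{-K}\le2\sqrt{TD}$. It thus suffices to bound $\sum_t\xi_t^K(f(w_t))$. We group the scales into \emph{bands} $a=0,\dots,A-1$ by setting
\[
\psi^a(b)=\xi^{(a+3)k}(b)-\xi^{(a+2)k}(b).
\]
The support property above, and the fact that $\psi^a(b)$ is a fixed orthogonal projection of $\xi(b)$, give
\begin{equation}\label{eq:psi}
\|\psi^a(b)\|^2\le\delta_{a+2},\qquad\|\psi^a(b)-\psi^a(b')\|^2\le|b-b'|.
\end{equation}

\subsection{Few Bids Can Be Biased at Once}\label{subsec:suspect}
Fix a round $t$ and a band $a$, and sort the rounds $1,\dots,t$ by $w$. The \emph{$a$-neighbors} of $t$ are the rounds at most $T\delta_a$ places from $t$ in this list, including $t$. Cut them from the left into consecutive \emph{groups} of $T\delta_{a+5}$ rounds, and discard an incomplete last group. The group size is an integer because $(a+5)k\le K$. There are $O(2^{5k})$ groups $G_1,G_2,\dots$.

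\begin{definition}[Tests and Suspect Points]\label{def:test}
A test for band $a$ consists of a center $c\in\delta_a\bZ\cap[0,1]$ and mean-zero functions $\phi_1,\phi_2,\dots$ that are bounded by $1$ and vanish outside $[c-3\delta_a,c+3\delta_a]$. Fix a deterministic family of tests, indexed by descriptions $\omega$. The test $\omega$ \emph{fails} at $(t,a)$ if
\[
\sum_g\sum_{s\in G_g}\big(\phi_g(U_s)-\|\phi_g\|^2\big)>|\omega|+1 .
\]
A point $c$ is \emph{suspect} at $(t,a)$ if some test with center $c$ fails at $(t,a)$.
\end{definition}

Our tests will be the links of a polygonal chain. They are specified in Appendix \ref{app:early}, and only that proof depends on the choice. The groups are chosen adaptively, so tests can fail. However, all centers share the same groups. A union bound over many centers therefore pays for describing the groups only once.

\begin{lemma}\label{lem:suspect}
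With high probability, for every $(t,a)$ there are $O(2^{6k})$ suspect points.
\end{lemma}

This number is polynomial in $D$, however many centers there are.

\subsection{Early and Late Rounds}\label{subsec:split}
Fix an outcome and a function $f$ with $\TV(f)\le1$, and put $z_t=f(w_t)$. We parametrize the graph of $f$ by a discrete arc length:
\[
p_t=\frac{|\{s\in[T]:w_s\le w_t\}|+\lfloor T\cdot\TV(f|_{[1,w_t]})\rfloor}{T}\in(0,2].
\]
The $p_t$ are distinct multiples of $1/T$, ordered like the $w_t$, and $|z_s-z_t|\le|p_s-p_t|$. An \emph{$a$-block} is a set $B=\{t:p_t\in\Delta_B\}$, where $\Delta_B=(j\delta_a,(j+1)\delta_a]\subseteq(0,2]$ for an integer $j$. There are $2/\delta_a$ such blocks. Each has at most $T\delta_a$ rounds and equals $\{t:w_t\in I_B\}$ for an interval $I_B\subseteq[N]$.

\begin{definition}[Flagged and Early Rounds]
Round $t$ is \emph{$a$-flagged} if, for some band $a'\ge a$, a point that is suspect at $(t,a')$ lies within $2\delta_{a'}$ of $z_t$. For an $a$-block $B$, let $\rho_B$ be the $(T\delta_{a+5})$-th $a$-flagged round of $B$ in time order, or $T$ if there is no such round. Let $\sigma_B$ be the maximum of $\rho_P$ over the blocks $P$ of bands $0,\dots,a$ with $\Delta_P\supseteq\Delta_B$. A round $t\in B$ is \emph{$a$-early} if $t\le\sigma_B$, and \emph{$a$-late} otherwise.
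\end{definition}

Let $E_a$ be the set of $a$-early rounds. By construction $E_0\subseteq E_1\subseteq\dots\subseteq E_{A-1}$. Put $\ell(t)=(a+2)k$ for the least $a$ with $t\in E_a$, and $\ell(t)=K'$ if there is no such $a$. Then
\begin{equation}\label{eq:split}
\sum_{t=1}^T\xi_t^K(z_t)=\underbrace{\sum_{a=0}^{A-1}\sum_{t\in E_a}\psi^a_t(z_t)}_{X_{\rm early}(f)}+\underbrace{\sum_{t=1}^T\big(\xi_t^{\ell(t)}+\xi^K_t-\xi_t^{K'}\big)(z_t)}_{X_{\rm late}(f)} .
\end{equation}
The next lemma explains the split. Early rounds are rarely flagged. In a late round, $z_t$ is close to a short list of bids that is known in advance.

\begin{lemma}\label{lem:structure}
{\rm(i)} For every $f$ and $a$, at most $2AT2^{-5k}$ rounds are both $a$-early and $a$-flagged.

{\rm(ii)} There are $\calG_{t-1}$-measurable finite sets $S_t\subseteq[0,1]$, not depending on $f$, such that for every $f$ some point of $S_t$ is within $2^{-\ell(t)}$ of $z_t$. With high probability, $\log|S_t|=O(k)$ for all $t$.
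\end{lemma}

We chain the late part in the original coordinate $w$, where adaptivity does no harm. Halving the list $S_t$ ensures that each round contributes substantially to only $O(k)$ links.

\begin{lemma}\label{lem:late}
With high probability, $X_{\rm late}(f)=O(\sqrt{TDk})$ for all $f$.
\end{lemma}

We chain the early part in the rank coordinate, using tests that have not failed. Each band has its own ranks, computed essentially within $E_a$. Because the sets $E_a$ increase with $a$, the orthogonality argument of the classical proof still applies.

\begin{lemma}\label{lem:early}
For a suitable family of tests, with high probability, $X_{\rm early}(f)=O(\sqrt T\log^{3/4}T+\sqrt{TD})$ for all $f$.
\end{lemma}

Both lemmas are upper bounds. Inserting them into \eqref{eq:split} proves Theorem \ref{thm:LS}, and hence Theorem \ref{thm:main}.

\section{A Policy with Polylogarithmic Update Time}\label{sec:FEW}
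We now describe the policy of Theorem \ref{thm:FEW}. Its analysis, in Appendix \ref{app:FEW}, is independent of Section \ref{sec:chaining}.

\subsection{A Reward with Two Jumps}
The reward varies across all winning bids. An exact update therefore changes the relative weights of experts at every price between $m_t$ and $v_t$. To avoid this, we draw an independent uniform $Z_t\in[0,1]$ after round $t$ and update with
\[
\widehat r_t(b)=\one(m_t\le b<Z_t\le v_t).
\]
Then $\bE[\widehat r_t(b)]=r^+(b;v_t,m_t)$ for all $b\ge0$. Also, $\widehat r_t$ is constant on every interval that contains neither $m_t$ nor $Z_t$. Experts who all bid in such an interval receive equal rewards, so their weights need no update. Finally, for every closed interval $J$,
\begin{equation}\label{eq:good}
\widehat r_t(b)\le\widehat r_t(\max J)+\one(Z_t\in J)\qquad\text{for all }b\in J.
\end{equation}
This takes the place of the good-expert property in \cite{HZFOW}.

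\subsection{The FEW Policy}
Let $\lambda=T^{-1/2}$. A \emph{window} of size $h\in\{1,\frac12,\frac14,\dots\}$ is an interval $[ih,(i+2)h]\subseteq[0,2]$ with $i\in\bZ$. A \emph{node} is a pair $(I,J)$, where $I\subseteq(0,1]$ is a dyadic interval of values and $J$ is a window whose size satisfies $|I|\le h\le2L|I|$. The root is $((0,1],[0,2])$. A node is a \emph{leaf} if $h\le2\lambda$, and a leaf always proposes the bid $\max J$.

Every other node keeps one probability vector for each half $I'$ of $I$. The vector ranges over the following \emph{options}: a dummy, which proposes $\max J$, and all nodes $(I',J')$ with $J'\subseteq J$ of size at least $h/4$. There are at most $12$ options. Given a value in $I'$, the node draws an option and follows its proposal. Windows can thus stay large where the oracle is steep and shrink quickly where it is flat. Algorithm \ref{alg:FEW} gives the updates. In rounds with $v_t=0$ the policy bids zero and does nothing else.

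\begin{algorithm}[ht]
\caption{Fast Exponential Weighting (FEW)}\label{alg:FEW}
\textbf{Input:} horizon $T$ and slope bound $L$. All probability vectors start uniform.\\
\For{$t=1,\dots,T$}{
Receive $v_t$, draw a proposal $\beta_t$ from the root, and bid $\min\{\beta_t,v_t\}$\;
Receive $m_t$ and draw $Z_t$. Call a non-leaf node $(I,J)$ \emph{active} if $v_t\in I$ and $J\cap\{m_t,Z_t\}\ne\emptyset$\;
For each active node, from the bottom up, and each option $o$ for the half containing $v_t$, compute the mean $\widehat r_t(o)$ of $\widehat r_t$ under the proposal of $o$\;
Then, at each active node of size $h$, multiply the probability of each such $o$ by $\exp(\lambda\widehat r_t(o)/h)$ and normalize\;
}
\end{algorithm}

\section{Further Discussions}\label{sec:discussion}
\subsection{Monotone Oracles}
Suppose that the values are multiples of $1/N$. On these values a monotone strategy agrees with its linear interpolant, which lies in $\calF_N$. Theorems \ref{thm:main} and \ref{thm:lower} then give the following.

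\begin{corollary}\label{cor:mono}
Let $T$ be sufficiently large and let the values be adversarial multiples of $1/N$, with $N\ge T$. The minimax regret against all monotone strategies is $\Theta(\sqrt T\log^{3/4}T)$ if $\log N\le\log^{3/2}T/\log\log T$. For every $N\ge T$ it equals $\min\{T,\sqrt T(\log^{3/4}T+\sqrt{\log N})\}$ within a factor $O(\sqrt{\log\log N})$.
\end{corollary}

Our bounds also apply in the setting of \cite[Theorem 7]{HZFOW}, where each $v_t$ has a density with $L^q$ norm at most $M$, for some $q>1$. For nondecreasing $f$, let $g(v)=\sup_{h\ge0}\{f(\min\{1,v+h\})-Lh\}$. Then $g\in\calF_L$ and $f(v)\le g(v)\le f(\min\{1,v+1/L\})$, so $\|g-f\|_1\le1/L$. By \eqref{eq:onesided} and H\"older's inequality, replacing $f$ by $g$ loses at most $TML^{-(1-1/q)}$ in expected $r^+$ reward. This is at most $1$ for some $L$ polynomial in $T$. For fixed $q$ and $M$, the bound $O(\sqrt T\log T)$ of that theorem therefore improves to $O(\sqrt T\log^{3/4}T)$, and FEW attains the original bound in near-linear time.

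\subsection{Remaining Gaps}
We do not know whether the factor $\sqrt{\log\log(LT)}$ in Theorem \ref{thm:main} is necessary. It comes from the length of the lists $S_t$. We also do not know an efficient policy that attains the exponent $3/4$ against $\calF_L$ for $L\ge T$.

\appendix
\section{Auxiliary Lemmas}

\begin{lemma}[Union bound over descriptions]\label{lem:union}
Consider an adaptive sample. For each description $\omega$ and round $t$, let $\phi^\omega_t$ be a $\calG_{t-1}$-measurable mean-zero function on $[0,1]$ with $|\phi_t^\omega|\le1$. With probability at least $1-1/T$,
\[
\sum_{s\le t}\big(\phi_s^\omega(U_s)-\|\phi_s^\omega\|^2\big)\le|\omega|+\log T\qquad\text{for all }\omega\text{ and all }t\in[T].
\]
\end{lemma}
\begin{proof}
Since $e^x\le1+x+x^2$ for $|x|\le1$, the exponential of the left side is a supermartingale. By Ville's inequality it ever exceeds $Te^{|\omega|}$ with probability at most $e^{-|\omega|}/T$. Sum over $\omega$ using Kraft's inequality.
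\end{proof}

The conclusion holds for all $\omega$ at once, so we may apply it to a description that depends on the whole sample.

\begin{lemma}[Up-right matching \cite{Shor,RT}]\label{lem:matching}
Draw two independent sets of $T$ independent uniform points in $[0,1]^2$. Match as many points of the first set as possible to distinct points of the second set lying above and to the right of them. For large $T$, the expected number of unmatched points is $\Omega(\sqrt T\log^{3/4}T)$.
\end{lemma}

\begin{lemma}[Small-loss bound]\label{lem:hedge}
Run exponential weighting with rate $\eta\le1/2$ and a uniform prior on at most $12$ options, with losses in $[0,2]$. Let $\Lambda$ be its cumulative mean loss and $\Lambda_o$ the cumulative loss of option $o$. For any options $o,o'$, we have $\Lambda-\Lambda_o\le5/\eta+2\eta\Lambda_{o'}$.
\end{lemma}
\begin{proof}
The usual potential argument, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, gives $\Lambda-\Lambda_o\le(\log12)/\eta+\eta\Lambda$ for every $o$. Taking $o=o'$ yields $\Lambda\le2\Lambda_{o'}+2(\log12)/\eta$. Substitute this back and use $2\log12<5$.
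\end{proof}

\section{Deferred Proofs}

\subsection{Proof of Lemma \ref{lem:reduction}}
We first make the game finite. Let $N=\lceil LT\rceil$ and $w_t=\max\{1,\lceil Nv_t\rceil\}$. Round $m_t$ up to $\bar m_t\in\mathcal B=\{0,1/T,\dots,1\}$, and put $r_t(b)=r^+(b;w_t/N,\bar m_t)$. For $b\in\mathcal B$ we have $r^+(b;v_t,m_t)\ge r_t(b)-1/T$. For $f\in\calF_L$, define $\tilde f(w)=\min\{1,f(w/N)+2/T\}$. Then $\TV(\tilde f)\le1$ and
\[
\min\{1,f(v_t)+1/T\}\le\tilde f(w_t)\le f(v_t)+3/T,
\]
so $r^+(f(v_t);v_t,m_t)\le r_t(\tilde f(w_t))+3/T$. Up to an additive $4$, it suffices to bound the regret in the game with rewards $r_t$, bids in $\mathcal B$, and comparators $f:[N]\to[0,1]$ with $\TV(f)\le1$.

Both players have finitely many pure strategies. By the minimax theorem, we may fix a distribution of the sequence $\mathbf X=(w_t,\bar m_t)_{t\in[T]}$ and let the bidder know it. Let $\bar r_t(b)$ be the conditional mean of $r_t(b)$ given $w_t$ and the earlier rounds. Rounding a bid down to $\mathcal B$ never lowers $r_t$. The bidder can therefore earn $\mu_t=\max_{b\in[0,1]}\bar r_t(b)\in[0,1]$ in conditional mean.

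By \eqref{eq:onesided}, $b\mapsto r_t(b)+b$ is a distribution function on $[0,1]$. Draw $Y_t$ from it with fresh randomness. Given $w_t$ and the earlier rounds, $Y_t$ has distribution function $F_t(b)=\bar r_t(b)+b\le\mu_t+b$. With fresh randomness again, draw $W_t$ uniformly from $[F_t(Y_t-),F_t(Y_t)]$. Let $\calG_t$ be generated by $w_{t+1}$ and all variables of rounds $1,\dots,t$. The extra randomness carries no information about future rounds, so $F_t$ is also the conditional distribution function of $Y_t$ given $\calG_{t-1}$. Hence $W_t$ is uniform and independent of $\calG_{t-1}$. The same holds for $U_t=(W_t-\mu_t)\bmod1$, so $(w_t,U_t)$ is an adaptive sample.

If $Y_t\le b$ then $W_t\le\mu_t+b$, so $W_t<\mu_t$ or $U_t\le b$. Consequently, for all $b\in[0,1]$,
\[
r_t(b)-\mu_t=\mathbb P(Y_t\le b\mid\mathbf X)-b-\mu_t\le\bE\big[\xi_t(b)+\one(W_t<\mu_t)-\mu_t\mid\mathbf X\big].
\]
Put $b=f(w_t)$, sum over $t$, take the supremum over $f$, and take expectations. The terms $\one(W_t<\mu_t)-\mu_t$ have mean zero and do not involve $f$. By Jensen's inequality the expected regret is at most $\calD(T,N)$. \qed

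\subsection{Proof of Lemma \ref{lem:suspect}}
Consider descriptions that list a band $a$, a sequence of $O(2^{5k})$ disjoint intervals $I_1,I_2,\dots$ of $[N]$, an integer $M\le T$, and tests $\omega_1,\dots,\omega_M$ whose centers are at least $7\delta_a$ apart. Such a description has length $\sum_j|\omega_j|+O(2^{5k}D)$.

In round $s$, if $w_s\in I_g$, use the sum of the $g$-th functions of the $M$ tests. If $w_s$ lies in none of the intervals, use zero. This function is $\calG_{s-1}$-measurable. Its summands have disjoint supports, so it is bounded by $1$ and their squared norms add. Assume the conclusion of Lemma \ref{lem:union} for this family.

Suppose that $M$ tests with centers at least $7\delta_a$ apart fail at $(t,a)$. Let $I_g$ be the smallest interval containing $\{w_s:s\in G_g\}$, so that $G_g=\{s\le t:w_s\in I_g\}$. Adding the $M$ failure inequalities gives
\[
\sum_j|\omega_j|+M<\sum_j|\omega_j|+O(2^{5k}D).
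\]
Thus $M=O(2^{5k}D)=O(2^{6k})$. At least one seventh of the suspect points lie in one residue class modulo $7\delta_a$, which proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:structure}}
(i) Let $t$ be $a$-early and $a$-flagged. Then $t\le\rho_P$ for an $a'$-block $P\ni t$ with $a'\le a$, and $t$ is also $a'$-flagged. The block $P$ has at most $T\delta_{a'+5}$ such rounds. The total is at most $\sum_{a'\le a}(2/\delta_{a'})T\delta_{a'+5}\le2AT2^{-5k}$.

(ii) Say that round $s$ \emph{votes} for $c\in\delta_{a+3}\bZ\cap[0,1]$ in band $a$ if a point that is suspect at $(s,a')$, for some $a'$, lies within $4\delta_a$ of $c$. Call $c$ \emph{popular} at $(t,a)$ if at least $T\delta_{a+5}$ of the $a$-neighbors $s<t$ of $t$ vote for it. Let $S_t$ consist of $\delta_2\bZ\cap[0,1]$ and all points that are popular at $(t,a)$ for some $a$. This set is determined by $w_1,\dots,w_t$ and $U_1,\dots,U_{t-1}$.

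On the event of Lemma \ref{lem:suspect}, each round casts $O(A2^{6k}2^{3k})$ votes in band $a$. There are at most $2T\delta_a$ neighbors $s<t$, so $O(A2^{14k})$ points are popular at $(t,a)$. Since $A\le2^k$, we get $\log|S_t|=O(k)$.

If $\ell(t)\le2k$, the grid $\delta_2\bZ$ provides the required point. Otherwise $\ell(t)=(a+3)k$ for a band $a$ in which $t$ is late. Let $B$ be the $a$-block of $t$. Since $t>\rho_B$, it contains $T\delta_{a+5}$ rounds $s<t$ that are $a$-flagged. They are all $a$-neighbors of $t$, and they satisfy $|z_s-z_t|\le\delta_a$. Each therefore votes for the point of $\delta_{a+3}\bZ$ nearest to $z_t$. This point is popular, and it is within $\delta_{a+3}=2^{-\ell(t)}$ of $z_t$. \qed

\subsection{Proof of Lemma \ref{lem:late}}
\paragraph{Descriptions.} For $\ell\ge0$, call a dyadic interval $I\subseteq[N]$ \emph{$\ell$-rough} if $\osc(f;I)>2^{-\ell}$, and let $n_\ell$ be the number of such intervals. The oscillations at each depth of the dyadic tree sum to at most $1$, so
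\[
\sum_{\ell\ge0}2^{-\ell}n_\ell\le2\sum_I\osc(f;I)\le2D.
\]
The maximal intervals that are not $\ell$-rough partition $[N]$ into $n_\ell+1$ pieces. On each piece, let $f_\ell$ be the minimum of $f$ rounded down to $2^{-\ell}\bZ$. Then $0\le f-f_\ell\le2^{1-\ell}$. The partitions are nested, and $2^\ell(f_\ell-f_{\ell-1})\in\{0,\dots,4\}$. Listing the tree shapes and these increments describes $f_0,\dots,f_\ell$ in $O(\sum_{j\le\ell}(n_j+1))$ bits.

Let $\omega_\ell$ list $\ell$, the functions $f_0,\dots,f_\ell$, and the pairs $(I_B,\sigma_B)$ for all blocks of all bands $a$ with $(a+2)k\le\ell$. Band $a$ takes $O(D/\delta_a)$ bits, so
\begin{equation}\label{eq:length}
\sum_{\ell\ge0}2^{-\ell}|\omega_\ell|\le CD+C\sum_{a<A}\delta_{a+2}\cdot\frac D{\delta_a}=O(D).
\end{equation}
From $\omega_\ell$, $t$ and $w_t$ one can read off $\min\{\ell(t),\ell+1\}$.

\paragraph{The chain.} For $\ell<\ell(t)$ let
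\[
S_{t,\ell}=\{c\in S_t:|c-f_j(w_t)|\le3\cdot2^{-j}\text{ for all }j\le\ell\}.
\]
These sets decrease with $\ell$, and they are nonempty by Lemma \ref{lem:structure}(ii). Let $c_{t,0}$ be the lower median of $S_{t,0}$. For $\ell\ge1$, keep $c_{t,\ell}=c_{t,\ell-1}$ if this point lies in $S_{t,\ell}$, and otherwise take the lower median of $S_{t,\ell}$. Each set is the intersection of $S_t$ with an interval. So when a median drops out, at most half of the set from which it was chosen remains. The point therefore changes at most $\log_2|S_t|$ times, which is $O(k)$ with high probability. Define
\[
g_{t,\ell}=\begin{cases}\xi(c_{t,\ell}),&\ell<\ell(t),\\ \xi^{\ell(t)}(f_\ell(w_t)),&\ell\ge\ell(t),\end{cases}
\qquad
g'_{t,\ell}=\begin{cases}0,&\ell\le K',\\ (\xi^{\min\{\ell,K\}}-\xi^{K'})(f_\ell(w_t)),&\ell>K',\end{cases}
\]
with $g_{t,-1}=g'_{t,-1}=0$. Let $\gamma_{t,\ell}=g_{t,\ell}+g'_{t,\ell}-g_{t,\ell-1}-g'_{t,\ell-1}$. Since $f_\ell\to f$, \eqref{eq:basic} gives
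\[
X_{\rm late}(f)=\sum_{\ell\ge0}\sum_t\gamma_{t,\ell}(U_t).
\]

We bound the links with \eqref{eq:basic}. For $\ell\le\ell(t)$, only $O(k)$ increments of $g_{t,\ell}$ are nonzero, and each has squared norm $O(2^{-\ell})$. For $\ell>\ell(t)$ the squared norm is $O(2^{\ell(t)}4^{-\ell})$. The increments of $g'_{t,\ell}$ have squared norm $O(2^{-\ell})$ at the fewer than $3k$ levels $K'<\ell\le K$, and $O(2^K4^{-\ell})$ afterwards. Using $\ell(t)\le K$ for the sup norm, we obtain
\begin{equation}\label{eq:links}
\sum_{\ell\ge0}2^\ell\|\gamma_{t,\ell}\|^2=O(k),\qquad\|\gamma_{t,\ell}\|_\infty\le C\min\{1,2^{K-\ell}\}.
\end{equation}

\paragraph{The union bound.} Let $\eta=c_0\sqrt{D/(Tk)}$ for a small absolute constant $c_0$. Since $2^K\le\sqrt{T/D}$, we have $|\eta2^\ell\gamma_{t,\ell}|\le1$. The function $\eta2^\ell\gamma_{t,\ell}$ is computed by a fixed rule from $\omega_\ell$, $t$, $w_t$ and $S_t$. Extend the rule to all strings of this format, returning zero in any round where the result is undefined or is not bounded by $1$. For each fixed string the result is $\calG_{t-1}$-measurable. By Lemma \ref{lem:union}, \eqref{eq:length} and \eqref{eq:links}, with high probability and for all $f$,
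\[
X_{\rm late}(f)\le\sum_{\ell\ge0}\Big(\eta2^\ell\sum_t\|\gamma_{t,\ell}\|^2+\frac{|\omega_\ell|+\log T}{\eta2^\ell}\Big)=O(\eta Tk+D/\eta)=O(\sqrt{TDk}).
\]
This proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:early}}\label{app:early}
We may assume $A\ge1$. Let $\theta=1/\lceil\sqrt{\log_2T}\rceil$, so that $\theta\ge1/D\ge2^{-k}$.

\subsubsection{A Bound on Rectangles}
A \emph{rectangle} is a set $R=\{t\in[t',t'']:w_t\in I\}$, where $I\subseteq[N]$ is an interval. Apply Lemma \ref{lem:union} to the functions $\pm2^{-j}(\one_J-|J|)\one(t\in R)$, where $0\le j\le D$ and $J$ is a dyadic interval of length at least $2^{-K}$. Each choice is described by $O(D)$ bits. Optimizing over $j$ shows that, with high probability, for all $R$ and $J$,
\[
\Big|\sum_{t\in R}(\one(U_t\in J)-|J|)\Big|\le C\big(\sqrt{|R||J|D}+D\big).
\]
If $|J|=2^{-\ell}$, then $b\mapsto\xi_t^\ell(b)$ has slope $2^\ell(\one(U_t\in J)-|J|)$ on $J$. Hence $b\mapsto\sum_{t\in R}\psi^a_t(b)$ has Lipschitz constant at most $\Gamma_a(|R|)$, where
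\[
\Gamma_a(n)=C\big(\sqrt{nD/\delta_{a+3}}+D/\delta_{a+3}\big).
\]

List $R$ in increasing order of $w$, starting with $t_1$, and take variations in this order. Every consecutive part of the list is a rectangle. For bids $(b_t)_{t\in R}$ and a constant $b$, telescoping over the suffixes of the list gives
\[
\Big|\sum_{t\in R}\big(\psi^a_t(b_t)-\psi_t^a(b)\big)\Big|\le\Gamma_a(|R|)\big(\TV((b_t))+|b_{t_1}-b|\big).
\]
Since $\psi^a(b)=0$ for $b\in\delta_{a+2}\bZ$, it follows that
\begin{equation}\label{eq:R1}
\Big|\sum_{t\in R}\psi^a_t(b_t)\Big|\le\Gamma_a(|R|)\big(\TV((b_t))+\delta_{a+2}\big).
\end{equation}
To compare two sequences $(b_t)$ and $(b'_t)$, cut the list into runs of length $n$ and use \eqref{eq:R1} on a shorter last run. On a full run, $|b_t-b'_t|$ at the first round is at most its average over the run plus the two variations on the run. This gives
\begin{equation}\label{eq:R2}
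\Big|\sum_{t\in R}\big(\psi^a_t(b_t)-\psi^a_t(b'_t)\big)\Big|\le C\Gamma_a(n)\Big(\TV((b_t))+\TV((b_t'))+\frac1n\sum_{t\in R}|b_t-b'_t|+\delta_{a+2}\Big).
\end{equation}
We will also use $\sum_{a<A}D/\delta_{a+3}\le2D2^K\le2\sqrt{TD}$.

\subsubsection{The Core of a Block}
Fix $f$ and an $a$-block $B$. Let $\tau$ be the last round of $B\cap E_a$ that is not $a$-flagged, or $\tau=0$ if there is none. If $\tau>0$, then $B\cap[1,\tau]$ is a consecutive run among the $a$-neighbors of $\tau$. The \emph{core} $B^\circ$ is the union of the groups at $(\tau,a)$ that lie inside this run. For $\tau=0$ the core is empty. The core is a rectangle.

The rest of $B\cap E_a$ consists of at most three rectangles. Two are the ends of the run, each with fewer than $T\delta_{a+5}$ rounds. The third is $B\cap(\tau,\sigma_B]$, whose rounds are all $a$-flagged. Let $E_a^\circ$ be the union of the cores in band $a$. By Lemma \ref{lem:structure}(i),
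\begin{equation}\label{eq:noncore}
|E_a\setminus E_a^\circ|=O(DT2^{-5k}).
\end{equation}
The set $E_a\setminus E_a^\circ$ is a disjoint union of at most $6/\delta_a$ rectangles, and $(z_t)$ has variation at most $\delta_a$ on each. By \eqref{eq:R1} and the Cauchy--Schwarz inequality, its contribution to $X_{\rm early}(f)$ is at most
\[
C\sqrt{\delta_a\cdot DT2^{-5k}\cdot D/\delta_{a+3}}+CD/\delta_{a+3}=CD2^{-k}\sqrt T+CD/\delta_{a+3}.
\]
The sum over all bands is $O(\sqrt{TD})$. It remains to bound the contribution of the cores.

Let $\chi_a$ be the indicator of $\bigcup_{t\in E^\circ_a}(p_t-1/T,p_t]$, and let $x_a(p)=\int_0^p\chi_a$. Let $y:[0,2]\to[0,1]$ be a $1$-Lipschitz function with $y(p_t)=z_t$ for all $t$. For a function $u$, write $\Pi_iu$ for its linear interpolant on the mesh $2^{-i}\bZ$. For $ak\le i\le(a+4)k$ define
\[
e_{B,i}=\theta\delta_a+2^i\int_{\Delta_B}\big(|x_a-\Pi_ix_a|+|y-\Pi_iy|\big).
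\]
Both functions are $1$-Lipschitz, so $\theta\delta_a\le e_{B,i}\le3\delta_a$. We next prove that
\begin{equation}\label{eq:core}
\sum_{t\in B^\circ}\psi_t^a(z_t)\le C\sqrt{T/\theta}\sum_{i=ak}^{(a+4)k}e_{B,i}+C\delta_a\Gamma_a(T\delta_{a+4}).
\end{equation}

\subsubsection{Chaining on a Core}
Assume that $B^\circ\neq\emptyset$, and write $e_i=e_{B,i}$. Translate $\Delta_B$ to $(0,\delta_a]$, and subtract a constant from $x_a$ to get a function $x$ with $x(0)=0$.

\paragraph{Polygons.} Let $\hat x_i$ and $\hat y_i$ be obtained from $\Pi_ix$ and $\Pi_iy$ by rounding the node values down to $\theta2^{-i}\bZ$. As $1/\theta$ is an integer, they are still $1$-Lipschitz. They satisfy
\begin{equation}\label{eq:L1}
\|x-\hat x_i\|_1+\|y-\hat y_i\|_1\le2\cdot2^{-i}e_i .
\end{equation}
For a function $u$ on $(0,\delta_a]$, let $u^{-1}(q)$ be the Lebesgue measure of $\{p:u(p)<q\}$. For $0<q\le|B^\circ|/T$ put
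\[
\Phi(q)=y(x^{-1}(q)),\qquad\Phi_i(q)=\hat y_i(\hat x_i^{-1}(q)).
\]
These functions have variation at most $\delta_a$. If $t$ is the $j$-th round of the core in the order of $w$, then $\Phi(j/T)=z_t$. The map $x^{-1}$ is measure preserving onto $\{\chi_a=1\}\cap\Delta_B$, and Fubini's theorem gives $\int|x^{-1}-\hat x_i^{-1}|\le\|x-\hat x_i\|_1$. Since $\hat y_i$ is $1$-Lipschitz, \eqref{eq:L1} yields $\int|\Phi-\Phi_i|\le2\cdot2^{-i}e_i$.

For $t$ in the $g$-th group of the core, put $z^i_t=\Phi_i(g\delta_{a+5})$. Comparing the sum over each group with the corresponding integral, and using $\delta_{a+5}\le\theta2^{-i}$, we get
\begin{equation}\label{eq:approx}
\sum_{t\in B^\circ}|z_t-z^i_t|\le T\Big(\int|\Phi-\Phi_i|+2\delta_{a+5}\delta_a\Big)\le4T2^{-i}e_i .
\end{equation}

\paragraph{Tests.} Let $i_0=(a+1)k$, $i_1=(a+4)k$ and $\eta_i=2^i/\sqrt{T\theta}$. Since $i_1\le K-k$, we have $\eta_i\le2^{-k}/\sqrt{D\theta}\le1/2$ for $i\le i_1$. Let $c$ be $y(0)$ rounded down to $\delta_a\bZ$. For $i_0\le i\le i_1$, assign to each group of the core the function
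\[
\eta_i\big(\psi^a(z^i_t)-\psi^a(z_t^{i-1})\big),
\]
where $t$ is any member of the group and the subtracted term is omitted for $i=i_0$. Assign zero to the other groups at $(\tau,a)$. All the $z^i_t$ are within $2\delta_a$ of $c$, so this is a test with center $c$.

We describe this test by a string $\omega_i$. A header of $O(D)$ bits gives $i$, $c$, the indices of the first and last groups of the core, and the node values of $\hat x_{ak}$ and $\hat y_{ak}$. Then, for $ak<j\le i$, the string lists the node values of $\hat x_j-\hat x_{j-1}$ and $\hat y_j-\hat y_{j-1}$. These are integer multiples of $\theta2^{-j}$, and we write the integers in signed unary. There are $O(2^j\delta_a)=O(2^je_j/\theta)$ nodes. For a continuous function $u$ that is linear between the nodes, the absolute node values sum to at most $C2^j\|u\|_1$. By \eqref{eq:L1},
\begin{equation}\label{eq:code}
|\omega_i|\le CD+\frac C\theta\sum_{ak<j\le i}2^j(e_j+e_{j-1}).
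\end{equation}
The test is determined by $a$ and the string alone. \emph{The family in Definition \ref{def:test} consists of all strings of this format that decode to a valid test.} This family is deterministic and prefix-free.

\paragraph{Summing the links.} The round $\tau$ is not $a$-flagged, and $|z_\tau-c|\le2\delta_a$. So $c$ is not suspect at $(\tau,a)$, and none of the tests $\omega_i$ fails there.

For $i>i_0$, \eqref{eq:psi} and \eqref{eq:approx} give
\[
\sum_{t\in B^\circ}\|\psi^a(z_t^i)-\psi^a(z^{i-1}_t)\|^2\le CT2^{-i}(e_i+e_{i-1}).
\]
For $i=i_0$, \eqref{eq:psi} gives $\sum_{t\in B^\circ}\|\psi^a(z^{i_0}_t)\|^2\le T\delta_a\delta_{a+2}\le T2^{-i_0}e_{i_0}$. Divide the inequality for $\omega_i$ by $\eta_i$ and sum over $i$. With \eqref{eq:code},
\begin{align*}
\sum_{t\in B^\circ}\psi^a_t(z_t^{i_1})&\le\sum_{i=i_0}^{i_1}\Big(C\eta_iT2^{-i}(e_i+e_{i-1})+\frac{|\omega_i|+1}{\eta_i}\Big)\\
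&\le C\sqrt{T/\theta}\sum_{i=ak}^{i_1}e_i+C\sqrt{T\theta}\,D\delta_{a+1}.
\end{align*}
The last term is absorbed by the first, because $D\delta_{a+1}\le\delta_a\le e_{ak}/\theta$. Finally, compare $(z_t)$ with $(z_t^{i_1})$ by \eqref{eq:R2}, taking $n=T\delta_{a+4}=T2^{-i_1}$. By \eqref{eq:approx}, the bracket in \eqref{eq:R2} is $O(\delta_a)$. This proves \eqref{eq:core}.

\subsubsection{Summing over Blocks and Bands}
The last terms in \eqref{eq:core} add up to
\[
C\sum_{a<A}\Gamma_a(T\delta_{a+4})=O\big(A\sqrt{TD2^{-k}}+\sqrt{TD}\big)=O(\sqrt{TD}).
\]
To bound the other terms, let $P_j$ be the operator on $L^2[0,2]$ that averages over dyadic intervals of length $2^{-j}$, and let $Q_j=P_{j+1}-P_j$. The $Q_j$ are mutually orthogonal projections. For Lipschitz $u$, the function $\Pi_{j+1}u-\Pi_ju$ vanishes on $2^{-j}\bZ$ and has derivative $Q_ju'$. Its $L^1$ norm is therefore at most $\sqrt2\,2^{-j}\|Q_ju'\|$. Summing over the $a$-blocks,
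\begin{equation}\label{eq:sumblocks}
\sum_Be_{B,i}\le2\theta+\sqrt2\sum_{j\ge0}2^{-j}\big(\|Q_{i+j}\chi_a\|+\|Q_{i+j}y'\|\big).
\end{equation}
We claim that, uniformly in $j\ge0$,
\begin{equation}\label{eq:square}
\sum_{a<A}\ \sum_{i=ak}^{(a+5)k-1}\big(\|Q_{i+j}\chi_a\|^2+\|Q_{i+j}y'\|^2\big)=O(1).
\end{equation}
For $y'$ this holds because each $i$ occurs at most five times and $\|y'\|^2\le2$. For $\chi_a$, let $\bar\chi_a$ be defined like $\chi_a$ with $E_a$ in place of $E^\circ_a$, and let $\bar\chi_A=1$. By \eqref{eq:noncore}, $\sum_a\|\bar\chi_a-\chi_a\|^2=O(AD2^{-5k})=O(1)$, so we may replace $\chi_a$ by $\bar\chi_a$. Now $0\le\bar\chi_a\le\bar\chi_{a+1}$, and averaging preserves this order. For every $j'\ge0$,
\begin{align*}
\sum_{i=ak}^{(a+1)k-1}\|Q_{i+j'}\bar\chi_a\|^2&=\|P_{(a+1)k+j'}\bar\chi_a\|^2-\|P_{ak+j'}\bar\chi_a\|^2\\
&\le\|P_{(a+1)k+j'}\bar\chi_{a+1}\|^2-\|P_{ak+j'}\bar\chi_a\|^2 .
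\end{align*}
The sum over $a$ telescopes to at most $2$. Taking $j'=j,j+k,\dots,j+4k$ proves \eqref{eq:square}.

There are at most $5K$ pairs $(a,i)$. By \eqref{eq:sumblocks}, \eqref{eq:square} and the Cauchy--Schwarz inequality,
\[
\sum_{a,B,i}e_{B,i}=O(K\theta+\sqrt K)=O(\sqrt{\log T}).
\]
Multiplying by $\sqrt{T/\theta}=O(\sqrt T\log^{1/4}T)$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
Let $N=\lfloor L\rfloor\ge T$. We give one random sequence for each of the two terms. Neither depends on the bidder's actions, so a lower bound on the average regret also holds for some fixed sequence.

\subsubsection{The Term $\sqrt T\log^{3/4}T$}
Let $U_1,\dots,U_T$ be independent and uniform. For an interval $J$, let $M(J)$ be the expected supremum of $\sum_t\xi_t(g_t)$ over nondecreasing sequences $(g_t)$ in $J$.

By Hall's theorem, the number of unmatched points of the first set in Lemma \ref{lem:matching} is at most the largest difference between the counts of the two samples under the graph of a nonincreasing function. Add and subtract the area under the graph. For each sample, the area times $T$ differs from the sum of the function over the first coordinates by at most $T$ times the Kolmogorov--Smirnov statistic of these coordinates, which is $O(\sqrt T)$ in expectation. Sorting by the first coordinate and using the reflections of the square, we find that the expected largest difference is at most $2M([0,1])+O(\sqrt T)$. Hence $M([0,1])=\Omega(\sqrt T\log^{3/4}T)$.

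Next, $\xi_t(g)=\xi_t(\min\{g,\frac12\})+\xi_t(\max\{g,\frac12\})-\xi_t(\frac12)$. Also, the process $\xi_t(\frac12+g)-\xi_t(\frac12)$ has the same law as $\xi_t(g)$ for $g\in[0,\frac12]$. It follows that $M([\frac12,1])\ge M([0,1])/2$.

Put $\zeta_t(g)=\xi_t(g)/g$, and let $S$ be the supremum of $\sum_t\zeta_t(g_t)$ over nondecreasing sequences in $[\frac12,1]$. For such a sequence, each set $\{t:g_t\ge u\}$ is a suffix, and replacing the other entries by $\frac12$ keeps the sequence nondecreasing. Thus
\[
\sum_t\xi_t(g_t)=\int_0^1\sum_{t:g_t\ge u}\zeta_t(g_t)\,du\le S+\max_j\Big|\sum_{t\le j}\zeta_t(\tfrac12)\Big|.
\]
The last term has mean at most $2\sqrt T$, so $\bE[S]=\Omega(\sqrt T\log^{3/4}T)$.

Now let $m_t$ have the equal-revenue distribution function $G(b)=1/(2-2b)$ on $[0,\frac12]$, coupled so that $m_t\le b$ exactly when $U_t\le G(b)$. No bid earns more than $\frac12$ in expectation, whatever the value, and
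\[
r(b;1,m_t)-\tfrac12=\tfrac12\zeta_t(G(b))\qquad\text{for }b\in[0,\tfrac12].
\]
Let $n=\lceil\sqrt T\rceil$ and $v_t=1-(n-\lceil t/n\rceil)/N$. These values are nondecreasing, constant on runs of length at most $n$, and within $n/T$ of $1$. Given nondecreasing bids in $[0,\frac12]$, raise each to the largest bid in its run. At value $1$ this loses at most $n/2$ in total, and passing to the values $v_t$ loses at most $n$ more. The new bids equal $f(v_t)$ for a nondecreasing $f\in\calF_L$. The expected regret is therefore at least $\bE[S]/2-2n=\Omega(\sqrt T\log^{3/4}T)$.

\subsubsection{The Term $\min\{T,\sqrt{T\log L}\}$}
We use a binary search in blocks, as in \cite{BPS}; the case of blocks of length one underlies \cite[Theorem 6]{HZFOW}. Let $d=\min\{T,\lfloor\log_2(N/4)\rfloor\}$ and $n=\lfloor T/d\rfloor$. Start with $2^d-1$ multiples of $1/N$ in $[\frac34,1]$ as candidates, and play $d$ stages of $n$ rounds. In any remaining rounds set $v_t=m_t=1$.

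In each stage the value is the median candidate $v$. Independently in each round, $m_t=0$ with probability $1-1/(2v)\in[\frac13,\frac12]$, and $m_t=\frac12$ otherwise. No bid earns more than $v-\frac12$ in expectation. The bid $\frac12$ earns exactly this amount, and the bid $0$ earns it in expectation.

Let $X$ be the total reward of bid $0$ minus that of bid $\frac12$ during the stage. Given the past, $X$ is a sum of $n$ independent centered variables, each bounded by $1$ and of variance at least $\frac18$. Hence
\[
\bE[X_+]=\tfrac12\bE|X|\ge\tfrac12(\bE X^2)^{3/2}(\bE X^4)^{-1/2}=\Omega(\sqrt n).
\]
If $X>0$, keep the candidates above $v$; otherwise keep those below $v$. In the end, every value with $X>0$ is smaller than every value with $X\le0$. One nondecreasing $f\in\calF_L$ therefore makes the better of the two bids in every stage. The expected regret is $\Omega(d\sqrt n)=\Omega(\sqrt{Td})$, as required. \qed

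\subsection{Proof of Theorem \ref{thm:FEW}}\label{app:FEW}
Let $d=\lceil\log_2(L/\lambda)\rceil$. A non-leaf node has $|I|>\lambda/L$, so such nodes occur only at depths $0,\dots,d-1$.

\paragraph{Complexity.} Drawing a bid visits at most $d+1$ nodes. For each depth and window size there are at most six active nodes. Each takes $O(1)$ operations, because an option is either an active node already processed, or makes a fixed proposal, or has a window on which $\widehat r_t$ is constant.

For $L=1$ there are at most two sizes per depth and $O(\sum_{j\le d}4^j)=O(T)$ nodes. Storing them in arrays gives $O(\log T)$ time per round. For general $L$ there are $O(\log T)$ sizes, and we create a node when it is first updated. Store the intervals $I$ in a binary trie. For each $I$, store its windows in a second binary trie, indexed by their left halves. The windows needed in a round lie on or next to $O(1)$ paths of length $O(\log T)$ in this trie. The time per round is therefore $O(d\log T)$.

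\paragraph{Nodes that follow the oracle.} Fix $f\in\calF_L$. Give the interval $(0,1]$ size $1$ and window $[0,2]$. For each half $I'$ of an interval $I$, let $h_{I'}$ be the least power of two with
\[
h_{I'}\ge\max\{h_I/4,\ |I'|,\ \osc(f;I')\}.
\]
By induction, $h_{I'}\le h_I$ and $|I'|\le h_{I'}\le2L|I'|$. If $f(I)\subseteq J_I$, there is a window $J_{I'}\subseteq J_I$ of size $h_{I'}$ containing $f(I')$, since $f(I')$ has diameter at most $h_{I'}$. Thus $(I',J_{I'})$ is an option of $(I,J_I)$. We continue until a leaf is reached.

Let $H_j$ be the sum of the sizes of these nodes at depth $j$. Since $h_{I'}\le h_I/4+|I'|+2\,\osc(f;I')$ and $\TV(f)\le1$, we have $H_{j+1}\le H_j/2+3$. Hence $H_j\le6$ for all $j$.

\paragraph{Regret.} Consider one of these non-leaf nodes $(I,J_I)$ and a half $I'$. Let $T_{I'}$ be the number of rounds with $v_t\in I'$. When the node is inactive, all its options have the same reward, so skipping the update changes nothing. On these $T_{I'}$ rounds it therefore runs exponential weighting with rate $\eta=\lambda/h_I<1/2$ and losses
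\[
\widehat r_t(\max J_I)+\one(Z_t\in J_I)-\widehat r_t(o).
\]
By \eqref{eq:good} the losses lie in $[0,2]$. The dummy has loss $\one(Z_t\in J_I)$, with mean at most $2h_I$. Lemma \ref{lem:hedge}, with the dummy as $o'$, gives
\[
\bE\sum_{t:v_t\in I'}\big(\widehat r_t(I',J_{I'})-\widehat r_t(I,J_I)\big)\le\frac{5h_I}\lambda+4\lambda T_{I'} .
\]
The sum over one depth is at most $60/\lambda+4\lambda T=64\sqrt T$. For each $t$, the differences telescope from the root to the chosen leaf containing $v_t$. The proposal distributions in round $t$ are independent of $Z_t$, so in expectation we may replace $\widehat r_t$ by $r^+(\cdot;v_t,m_t)$. The leaves therefore earn at most $64d\sqrt T$ more than the policy in expectation.

Finally, the leaf containing $v_t$ proposes a bid in $[f(v_t),f(v_t)+4\lambda]$. By \eqref{eq:onesided}, $f$ earns at most $4\lambda T=4\sqrt T$ more than the leaves. The sequence $(v_t,m_t)$ is fixed, so taking the supremum over $f$ completes the proof. \qed

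\end{document}
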